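\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Matching Bounds on the Primal-Dual Stationarity Gap of\\
High-Dimensional Nonconvex Optimization over Rings and Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hajinezhad and Zavlanos bound the primal-dual stationarity gap of a gradient-free multi-agent method after $T$ rounds by $\gamma_1/T$ plus a sampling error. We determine how small $\gamma_1$ can be made on the $d$-dimensional torus of side $n$, in terms of the gradient Lipschitz constant $L_1$ and the initial suboptimality $\Delta$ of the smoothed objective. For fixed $d$ the answer is of order $L_1\Delta n^{\theta}$, where $\theta=(d+2)/(2d+2)$. On a ring of $N$ agents the network factor is thus $N^{3/4}$, which is polynomially smaller than the diameter. The upper bound uses shared randomness and polynomially large batches. The lower bound applies to all randomized algorithms, with exact oracles and unrestricted messages. It requires $T\ge n^{2+\theta}$, a number of variables polynomially large in $T$, and a correspondingly small smoothing parameter. In the same setting, the best rate that holds uniformly in the size of the torus is $T^{-(4d+4)/(5d+6)}$, which is $T^{-8/11}$ for rings.
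\end{abstract}

\section{Introduction}

Suppose that each of $N$ agents in a network can evaluate a nonconvex function $f_i:\R^M\to\R$, and that together they wish to solve
\begin{equation}\label{eq:problem}
\min_{x=(x_1,\dots,x_N)}\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=0,
\end{equation}
where $A$ is the incidence matrix of the network. Primal-dual methods for \eqref{eq:problem} are commonly judged by the squared residual of its KKT conditions, that is, by the gradient of the Lagrangian together with the violation $\|Ax\|^2$ \cite{HHZ,ZONE,HZ}. Hajinezhad and Zavlanos \cite{HZ} apply this \emph{stationarity gap} to the Gaussian smoothing $f_\mu$ of $f$. Using function values only, they bound it by $\gamma_1/T$ plus a sampling error. Their constant $\gamma_1$ depends on the smallest nonzero eigenvalue $\sigma_{\min}$ of $A^\top A$. We ask how far this dependence on the network can be improved.

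The closest earlier work is by Sun and Hong \cite{SH}. With exact gradients they obtain the network factor $\sigma_{\min}^{-1/2}$ on graphs of bounded degree, up to logarithms. This is the best factor we know of, and on a torus it has the order of the diameter. They also prove a matching lower bound for methods that combine gradients linearly, but for a stronger criterion in which $\|Ax\|^2$ is divided by $\sigma_{\min}$. Similarly, the KKT lower bounds of Liu, Lin and Xu \cite{LLX} multiply the incidence matrix of a path by its length. The lower bounds in \cite{LD,Yuan} concern the gradient of the whole sum at a single point. None of these results determines the network factor for the gap of \cite{HZ}, whose weights do not depend on the network.

In this paper we determine that factor on rings and tori, and show that it is smaller than the diameter. Let the network be the $d$-dimensional torus of side $n$, and put
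\[
\theta:=\frac{d+2}{2d+2}.
\]
Let $L_1$ be a Lipschitz constant of $\nabla f_\mu$ and let $\Delta$ bound the initial suboptimality. We give an algorithm with shared randomness whose gap is $O(L_1\Delta\min\{n^\theta/T,\,T^{-2/(2+\theta)}\})$ plus a sampling error (Theorem~\ref{thm:upper}). We then show that every randomized algorithm has worst-case gap $\Omega(L_1\Delta n^\theta/T)$ when $T\ge n^{2+\theta}$ (Theorem~\ref{thm:lower}). The lower bound needs $M$ to be large and $\mu$ to be small, both polynomially in $T$. Its instances are smooth, and $L_1$ is their actual smoothness constant, not the worst-case estimate proportional to $1/\mu$. Under these conditions the optimal orders are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
network & $\gamma_1/(L_1\Delta)$ & rate uniform in $n$\\
\hline
ring & $n^{3/4}$ & $T^{-8/11}$\\
two-dimensional torus & $n^{2/3}$ & $T^{-3/4}$\\
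$d$-dimensional torus & $n^{(d+2)/(2d+2)}$ & $T^{-(4d+4)/(5d+6)}$\\
\hline
\end{tabular}
\end{center}
All these networks have $\sigma_{\min}=4\sin^2(\pi/n)$ and diameter of order $n$. Hence neither quantity determines the optimal $\gamma_1$.

The improvement comes from letting different agents report iterates from different times. If the reporting time varies slowly across the network, neighbors nearly agree, while the sum of the local gradients imitates a time average of gradients. Such an average can be made small faster than a single gradient can. The lower bound uses a chain of coordinates that detects this kind of averaging on every spatial scale.

Several ingredients come from earlier work. Momentum with gradient steps at random times is the continuized acceleration of Even et al.~\cite{Even}; see \cite{Hermant} for nonconvex problems. Restarts and gradients averaged over a window appear in \cite{LiLin,CMO}. Our auxiliary function is a sup-convolution in the manner of \cite{LL}, and replacing a convex combination by a random sample is Maurey's argument \cite{Pisier}. Chains hidden by a random rotation are from \cite{WS,CDHS}, and splitting a chain between distant agents is from \cite{AS,Scaman}. Kornowski \cite{Korn} recently built a chain of blocks that withstands convex combinations of nearby gradients in centralized nonsmooth optimization. To our knowledge, the staggered output, the control of local gradients that it needs, and the test against it in the lower bound are new.

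\medskip\noindent{\bf Notation.}
Vector norms are Euclidean and matrix norms are spectral. We write $t_+=\max\{t,0\}$, and call a function $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $d$. Those without subscripts may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem Definition and Proposed Algorithm}

The agents are the $N=n^d$ points of $\Z_n^d$, $n\ge3$. Two agents are neighbors if they differ by $\pm1$ in one coordinate. The vector $Ax$ has one block $x_i-x_j$ for each edge $(i,j)$. Agent $i$ has an oracle $\mathcal H_i$ with $\E_\xi\mathcal H_i(x_i,\xi)=f_i(x_i)$.

In one \emph{round}, every agent makes at most $2J$ adaptive oracle calls and then sends arbitrary messages to its neighbors. Local computation is free. The agents know the network and the problem parameters, and may share random bits, as they do for the random output index in \cite{HZ}. After $T$ rounds each agent outputs its $x_i$, and one endpoint of each edge outputs the corresponding block of a multiplier $\lambda$.

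\subsection{Preliminaries}

For $\mu>0$ and a standard Gaussian $\phi\in\R^M$, let $f_{i,\mu}(x_i)=\E f_i(x_i+\mu\phi)$ and $f_\mu(x)=\sum_if_{i,\mu}(x_i)$. When each $f_{i,\mu}$ is $L_1$-smooth, we define the stationarity gap as
\begin{equation}\label{eq:gap}
\Phi_\mu(x,\lambda):=\|\nabla f_\mu(x)+A^\top\lambda\|^2+L_1^2\|Ax\|^2 .
\end{equation}
The gap of \cite{HZ} is written with the augmented Lagrangian, which only shifts $\lambda$ by a multiple of $Ax$. It also has $1$ in place of $L_1^2$. The two gaps therefore agree for $L_1=1$, and otherwise differ by a factor bounded in terms of $L_1$ alone.

As in \cite{NS,HZ}, agent $i$ estimates its smoothed gradient in one round by
\begin{equation}\label{eq:est}
\widehat G_i(x_i)=\frac1J\sum_{j=1}^J\frac{\mathcal H_i(x_i+\mu\phi_j,\xi_j)-\mathcal H_i(x_i,\xi_j)}{\mu}\,\phi_j .
\end{equation}
The stacked vector $\widehat G(x)$ is unbiased for $\nabla f_\mu(x)$. Each use of $\widehat G$ below draws fresh samples.

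For an integer $1\le k\le n$, define the box average
\[
(B_kx)_i=k^{-d}\sum_{a\in\{0,\dots,k-1\}^d}x_{i+a}.
\]
Applying $B_k$ or $B_k^\top$ takes at most $dk$ rounds. These operators and $A^\top A$ are linear combinations of translations, so they commute. Differences of box averages telescope, which gives
\begin{equation}\label{eq:box}
\|B_k\|\le1,\qquad \|AB_k\|^2\le 4d/k^2,\qquad AB_n=0 .
\end{equation}

\subsection{The Proposed Algorithm}

After dividing $f$ and $\lambda$ by $L_1$, we may assume that $L_1=1$. Set
\[
D=\min\{n,\lfloor T^{1/(2+\theta)}\rfloor\},\qquad K=\lceil D^{1-\theta}\rceil,\qquad \ell=K^2,\qquad R=\lfloor c_0T/(KD)\rfloor,
\]
where $c_0$ is a small constant. Write $P=B_D$, $B=B_K$ and $W=\frac{D^2}{4d}P^\top A^\top AP$, so that $0\preceq W\preceq I$. The algorithm works with the nonnegative penalty function
\[
U(y):=f_\mu(Py)+\tfrac12\langle y,Wy\rangle-\inf f_\mu .
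\]
It runs $R$ epochs. In an epoch that starts at $y^0$, we put $q=B^\top\nabla f_\mu(Py^0)$ and replace $U$ by
\begin{equation}\label{eq:H}
H(y):=\max_z\big\{f_\mu(Py+Bz)-\langle q,z\rangle-\|z\|^2\big\}+\tfrac12\langle y,Wy\rangle-\inf f_\mu .
\end{equation}
The expression in braces is $1$-strongly concave in $z$. Let $z(y)$ be its maximizer, and let $x(y)=Py+Bz(y)$. The optimality condition reads
\begin{equation}\label{eq:foc}
B^\top\nabla f_\mu(x(y))=q+2z(y).
\end{equation}
Thus $z(y)$ measures how much the locally averaged gradients have changed during the epoch. The purpose of $H$ is to charge for this change, even when it cancels in the sum over all agents.

To evaluate $x(y)$ and $\nabla H(y)$ approximately, start from $\tilde z=0$ and repeat
\begin{equation}\label{eq:inner}
\tilde z\leftarrow\tfrac12B^\top\big(\widehat G(Py+B\tilde z)-\widehat G(Py^0)\big)
\end{equation}
$\lceil\log_2(10K)\rceil$ times. Then set $\tilde x(y)=Py+B\tilde z$ and $\tilde g(y)=P^\top\widehat G(\tilde x(y))+Wy$. Since $K\le2\sqrt D$, this takes at most $C(D+K\log(10K))\le CD$ rounds.

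Finally, $P^\top B^\top$ is an average of translations over distances at most $2dD$. Routing each translation along a fixed shortest path gives a linear map $\Gamma$, computable in $CD$ rounds, with $A^\top\Gamma=I-P^\top B^\top$. Algorithm~\ref{alg} uses it to form the multiplier.

\begin{algorithm}[ht]
\caption{Randomized momentum with staggered output}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialize:} $\beta=1/14$; the first epoch starts at $y^0=0$.
\For{each of $R$ epochs}
\State $v^0=0$.
\For{$t=0$ {\bf to} $\ell-1$}
\State Draw a shared coin $\chi^t\in\{0,1\}$ with mean $1/K$. If $\chi^t=1$, compute $\tilde g^t=\tilde g(y^t)$.
\State $y^{t+1}=y^t+\frac{\beta}{K}v^t-\beta\chi^t\tilde g^t$, \qquad $v^{t+1}=v^t-\beta\chi^t\tilde g^t$.
\EndFor
\State Let $u=\ell$ with probability $1/2$; otherwise draw $u$ uniformly from $\{0,\dots,\ell-1\}$.
\State Start the next epoch at $y^u$.
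\EndFor
\State Select one epoch uniformly, and let $\bar y=\frac1\ell\sum_{t<\ell}y^t$ in that epoch.
\State Compute $\tilde x(y^t)$ for all $t<\ell$ in that epoch. Independently draw times $(\tau_i)$ as in Lemma~\ref{lem:times}.
\State {\bf Output:} $x_i^{\out}=[\tilde x(y^{\tau_i})]_i$ and $\lambda^{\out}=-\Gamma\widehat G(x^{\out})+\frac{D^2}{4d}AB^\top P^\top P\bar y$.
\end{algorithmic}
\end{algorithm}

Steps with $\chi^t=0$ need no communication. All coins are drawn in advance. If more than $2RK$ of them equal one, or if $T$ is below a constant $C_0$, the agents simply output $(0,0)$.

\section{The Convergence Analysis}

We work under the following quantitative form of the hypotheses of \cite{HZ}.

\medskip\noindent{\bf Assumptions A.}
\begin{itemize}
\item[A1.] Each $\mathcal H_i(\cdot,\xi)$ is $L_{0,i}$-Lipschitz, where $\sum_iL_{0,i}^2\le L_0^2$. One sample $\xi$ can be used at two points.
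\item[A2.] $f_\mu(0)-\inf_{x\in\R^{NM}}f_\mu(x)\le\Delta$.
\item[A3.] Each $f_{i,\mu}$ is $L_1$-smooth.
\end{itemize}
The functions $f_i$ may be nonsmooth. Indeed, A1 implies A3 with $L_1=L_0\sqrt M/\mu$ \cite[Lemma 2]{NS}, though a much smaller $L_1$ may be valid. Since $\E\|\phi\|^4=M(M+2)$, A1 also gives
\begin{equation}\label{eq:noise}
\E\|\widehat G(x)-\nabla f_\mu(x)\|^2\le\nu^2:=M(M+2)L_0^2/J .
\end{equation}
The corresponding bound in \cite{HZ} has $J^{-2}$. We use $J^{-1}$ because averaging $J$ independent samples divides the variance by exactly $J$.

We state three lemmas, with $L_1=1$, and then the rate. All proofs are in the appendix. The first lemma provides reporting times that vary slowly but are independent at long range.

\begin{lemma}\label{lem:times}
There are random times $(\tau_i)$, each uniform on $\{0,\dots,\ell-1\}$, such that $|\tau_i-\tau_j|\le C$ for neighbors $i,j$. The families of times on any two sets at $\ell_\infty$-distance at least $4\ell$ are independent.
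\end{lemma}

In the next two lemmas we fix an epoch and condition on its starting point. We write $z^t=z(y^t)$, $x^t=x(y^t)$, $g^t=\nabla H(y^t)$ and
\[
\delta:=U(y^0)-\E U(y^u)+18\ell\nu^2 .
\]
The progress $\delta$ controls the change of the local gradients, the speed of the iterates, and the averaged gradient.

\begin{lemma}\label{lem:epoch}
Under Assumptions A,
\[
\frac1\ell\sum_{t<\ell}\E\|z^t\|^2\le C\delta,\qquad
\sum_{t<\ell}\E\|x^{t+1}-x^t\|^2\le C\delta,\qquad
\E\Big\|\frac1\ell\sum_{t<\ell}g^t\Big\|^2\le C\Big(\frac\delta\ell+\nu^2\Big).
\]
\end{lemma}

Next we pass from the time average to the staggered output. A box of side $D$ contains about $(D/\ell)^d$ independent reporting times, so the error in this passage is about $(\ell/D)^d\delta$. It matches $\delta/\ell$ when $\ell^{d+1}\asymp D^d$, which explains the exponent $\theta$.

\begin{lemma}\label{lem:output}
Under Assumptions A, the output formed from the given epoch satisfies
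\[
\E\Phi_\mu(x^{\out},\lambda^{\out})\le C\Big(\frac\delta\ell+\nu^2\Big)+\frac C\ell\sum_{t<\ell}\E\|APy^t\|^2 .
\]
\end{lemma}

Averaging over the epochs gives the rate.

\begin{theorem}\label{thm:upper}
Let Assumptions A hold on $\Z_n^d$, where $n\ge3$. For every $T\ge1$, Algorithm~\ref{alg} uses at most $T$ rounds and
\[
\E\Phi_\mu(x^{\out},\lambda^{\out})\le CL_1\Delta\min\Big\{\frac{n^\theta}{T},\ T^{-2/(2+\theta)}\Big\}+\frac{CM^2L_0^2}{J}.
\]
\end{theorem}

This is a statement about the gap \eqref{eq:gap}. It does not say that a single common point is stationary at the same rate, so it is consistent with \cite{SH,LD,Yuan}.

\section{The Lower Bound}

Let $n\ge8$ and $T\ge n^{2+\theta}$. Put $m=\lceil n^{1-\theta}\rceil+3$, and let $S$ be the least multiple of $m$ that exceeds $8T/n$. Then
\begin{equation}\label{eq:S}
n^2/m\le S\le 9T/n .
\end{equation}
The hard instance is a chain of $S$ elements that is pulled at one end with unit force. Every $m$th element is a \emph{gate}, and the others are \emph{springs}. The gates are designed so that, at a point with small gap, their mean tension over the agents is close to $0$ or to $1$. The tension must then fall from about $1$ to about $0$ within $m$ elements, which leaves a gradient of order $m^{-1/2}$.

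Let $h$ be the function with $h(0)=0$ and $h'(t)=\min\{1,t_+\}$. We first construct a gate for a single agent.

\begin{lemma}\label{lem:gate}
There are a $C$-smooth $\psi:\R^2\to\R$ and a $1$-Lipschitz $\zeta:\R\to[0,1]$ such that $\psi=0$ on $[-1,1]^2$ and, at every $(w,u)$,
\begin{gather*}
\psi\ge w-9,\qquad 0\le\partial_1\psi\le3,\qquad 0\le\partial_2\psi\le2,\\
|\partial_1\psi-\zeta(u)|\le3\,\partial_2\psi,\qquad \zeta(u)(1-\zeta(u))\le\partial_2\psi .
\end{gather*}
\end{lemma}

The derivatives $\partial_2\psi$ of different agents cannot cancel. So if the gap is small, most agents have tension $\partial_1\psi$ near $0$ or $1$. It remains to stop the agents from mixing these two values. Mixing over short distances will violate consensus. To detect mixing over long distances, we compare regions of the torus along the edges of an expander.

\paragraph{Cells and tags.}
Split each axis into $\kappa=2\lceil n^{1/(d+1)}/2\rceil$ intervals whose lengths differ by at most one. This gives an even number $Y=\kappa^d\le Cm^2$ of \emph{cells}, each with sides at most $2m^2$. Let $\pi$ be the probability vector that gives mass $1/Y$ to every cell and is uniform within cells. Then $2^{-d}\le N\pi_i\le2^d$.

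Marcus, Spielman and Srivastava \cite{MSS} prove that on any even number of vertices there is a bipartite multigraph that is the union of three perfect matchings $\mathcal M_1,\mathcal M_2,\mathcal M_3$ and has second largest adjacency eigenvalue at most $2\sqrt2$. Take such a graph on the cells. For real numbers $b_j$ with mean $\bar b$, it satisfies
\begin{equation}\label{eq:expander}
\sum_{s=1}^3\sum_{\{j,j'\}\in\mathcal M_s}(b_j-b_{j'})^2\ge(3-2\sqrt2)\sum_j(b_j-\bar b)^2 .
\end{equation}
Index the coordinates of $\R^{3Y/2}$ by its edges. The \emph{tag} $e_i^s$ of agent $i$ is $\pm\sqrt m$ times the basis vector of the edge of $\mathcal M_s$ that meets the cell of $i$. The sign is given by the side of the bipartition, so matched cells have opposite tags.

\paragraph{The chain.}
Element $k\in\{1,\dots,S\}$ is a gate if $m$ divides $k$, and a spring otherwise. Let $V_0$ be the set of agents whose first coordinate lies in $\{0,\dots,\lfloor n/4\rfloor-1\}$, and let $V_1$ be its translate by $\lfloor n/2\rfloor$ in that coordinate. These slabs have $\pi$-mass at least $c$ and are at distance at least $n/4$. For a spring $k$ of parity $b$, set $\alpha_{ik}=8/\pi(V_b)$ if $i\in V_b$, and $\alpha_{ik}=0$ otherwise.

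The variables are scalars $a_0,\dots,a_S$, a vector $p_0\in\R^{3Y/2}$, and a pair $(u_k,p_k)\in\R\times\R^{3Y/2}$ for each gate $k$. Let $M_0$ be their total dimension, and write $w_k=a_{k-1}-a_k$. Define
\begin{align}
G_i^s&=-a_0+\langle e_i^s,p_0\rangle+\sum_{\text{gates }k}m\,\psi\Big(\frac{w_k+\langle e_i^s,p_k\rangle}{m},\frac{u_k}{m^{3/2}}\Big),\label{eq:G}\\
F_i&=\frac S3\sum_{s=1}^3h\Big(\frac{G_i^s}{S}+15\Big)+\sum_{\text{springs }k}\alpha_{ik}\,h(w_k-1).\label{eq:F}
\end{align}
The function $h$ in the first sum of \eqref{eq:F} makes each $F_i$ bounded below.

\begin{lemma}\label{lem:regular}
Each $F_i$ is nonnegative and $C$-smooth, and $F_i(0)\le15S$. The functions $F_i$ and $G_i^s$ are $C\sqrt S$-Lipschitz. Moreover, $\langle\nabla F_i(x),x\rangle\ge-CS$ for all $x\in\R^{M_0}$.
\end{lemma}

The next lemma is the main step. The agents may stand at different points, but they cannot make the gap small before they reach the end of the chain.

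\begin{lemma}\label{lem:core}
There is $\epsilon\in(0,1)$, depending only on $d$, with the following property. If each of $x_1,\dots,x_N\in\R^{M_0}$ has $|a_S|\le1$, then
\[
\Big\|\sum_i\pi_i\nabla F_i(x_i)\Big\|^2+\frac1N\|Ax\|^2>\frac{\epsilon^2}{m}.
\]
\end{lemma}

Once the coordinates are hidden by a random rotation, passing two consecutive springs requires a message from one slab to the other. This leads to our main result.

\begin{theorem}\label{thm:lower}
Let $n\ge8$, $T\ge n^{2+\theta}$, $J\ge1$ and $L_1,\Delta>0$. Suppose that
\[
M\ge T^{C}\log(2J)\qquad\text{and}\qquad 0<\mu\le\frac1M\sqrt{\Delta/L_1}.
\]
For every randomized $T$-round algorithm on $\Z_n^d$, there is an instance with noiseless oracles that satisfies Assumptions A with $L_0=\sqrt{L_1\Delta}$ and on which the output obeys
\[
\E\Phi_\mu(x,\lambda)\ge c\,L_1\Delta\,\frac{n^\theta}{T}.
\]
This remains true if each oracle call also returns the gradient of $f_i$.
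\end{theorem}

For $L_0^2=L_1\Delta$ and $J=M^2T$, the sampling term in Theorem~\ref{thm:upper} is dominated by the first term. The condition on $M$ in Theorem~\ref{thm:lower} can still be met with $M$ polynomial in $T$. The two theorems therefore match on a common class of problems. Their proofs also cover smooth problems with exact gradients, by taking $\mu=\nu=0$. Choosing $n=\lfloor T^{1/(2+\theta)}\rfloor$ in Theorem~\ref{thm:lower} gives the following consequence.

\begin{corollary}
Let $T\ge8^{2+\theta}$, $L_0^2=L_1\Delta$ and $J\ge M^2T$, and let $M,\mu$ be as in Theorem~\ref{thm:lower}. Then
\[
\sup_{n\ge3}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\Phi_\mu\ \asymp\ L_1\Delta\,T^{-(4d+4)/(5d+6)},
\]
where the algorithms use $T$ rounds on $\Z_n^d$ and the instances satisfy Assumptions A.
\end{corollary}

\section{Conclusion}

For high-dimensional problems with large batches and a small smoothing parameter, the best constant in the $1/T$ bound of \cite{HZ} on $\Z_n^d$ has order $L_1\Delta n^{(d+2)/(2d+2)}$. It is smaller than the diameter suggests, but it cannot be made independent of $n$ without losing a power of $T$. We have not determined the optimal gap on a given torus when $T<n^{2+\theta}$, nor the best constant for algorithms without shared randomness.

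\section*{APPENDIX}

\subsection*{Proof of Lemma \ref{lem:times}}

Choose a maximal set of centers with pairwise $\ell_\infty$-distances greater than $\ell$. Every agent is within distance $\ell$ of some center, and within distance $3\ell$ of at most $C$ centers. For each center $o$, draw $Z_o$ independently and uniformly from $[0,2\ell]$. Set
\[
\Theta_i=\sum_o\min\big\{1,(2-\operatorname{dist}_\infty(i,o)/\ell)_+\big\}Z_o,\qquad
\tau_i=\lfloor\operatorname{dist}(\Theta_i,2\ell\Z)\rfloor .
\]
One coefficient in $\Theta_i$ equals $1$, so $\Theta_i$ is uniform modulo $2\ell$. Hence $\tau_i$ is uniform on $\{0,\dots,\ell-1\}$. Between neighbors at most $C$ coefficients change, each by at most $1/\ell$, so $|\tau_i-\tau_j|\le C$. Sets at distance at least $4\ell$ involve disjoint sets of centers. \qed

\subsection*{Proof of Lemma \ref{lem:epoch}}

By \eqref{eq:foc}, $\|z(y)-z(y')\|\le\frac12(\|y-y'\|+\|z(y)-z(y')\|)$. So $z(\cdot)$ is $1$-Lipschitz and $x(\cdot)$ is $2$-Lipschitz. By Danskin's theorem,
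\begin{equation}\label{eq:gradH}
\nabla H(y)=P^\top\nabla f_\mu(x(y))+Wy,
\end{equation}
so $H$ is $3$-smooth. Since $z(y^0)=0$ and the maximand in \eqref{eq:H} is $1$-strongly concave,
\begin{equation}\label{eq:HU}
H(y^0)=U(y^0),\qquad H(y)\ge U(y)+\tfrac12\|z(y)\|^2 .
\end{equation}

Without noise, \eqref{eq:inner} is a $\frac12$-contraction with fixed point $z(y)$. The noise in one iteration has root mean square at most $\nu$. After $k$ iterations, the root mean square error of $\tilde z$ is therefore at most $2^{-k}\|z(y)\|+2\nu$. The error of $\tilde g$ is larger by at most $\nu$. Given $y$ and $y^0$, it follows that
\begin{equation}\label{eq:err}
\max\big\{\E\|\tilde x(y)-x(y)\|^2,\ \E\|\tilde g(y)-\nabla H(y)\|^2\big\}\le\frac{\|z(y)\|^2}{49\ell}+18\nu^2 .
\end{equation}

For the analysis, define $\tilde g^t$ at every step, independently of $\chi^t$. Put $e^t=\tilde g^t-g^t$ and $V^t=H(y^t)+\frac12\|v^t\|^2$. Smoothness of $H$ and $\E\chi^t=1/K$ give
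\[
\E[V^{t+1}-V^t]\le\E\Big[-\frac\beta K\langle e^t,v^t\rangle-\frac\beta K\langle g^t,\tilde g^t\rangle+\frac{3\beta^2}{\ell}\|v^t\|^2+\frac{7\beta^2}{2K}\|\tilde g^t\|^2\Big].
\]
We have $-\frac\beta K\langle e^t,v^t\rangle\le\frac{\beta^2}{\ell}\|v^t\|^2+\frac14\|e^t\|^2$ and $-\langle g^t,\tilde g^t\rangle\le\frac12\|e^t\|^2-\frac12\|\tilde g^t\|^2$. With $\beta=1/14$ and \eqref{eq:err}, these yield
\[
\E[V^{t+1}-V^t]\le-\frac{\beta}{4K}\E\|\tilde g^t\|^2+\frac{\E(\|v^t\|^2+\|z^t\|^2)}{49\ell}+18\nu^2 .
\]
Let $\Sigma=\frac1\ell\sum_{t<\ell}\E(\|v^t\|^2+\|z^t\|^2)$. Summing and using \eqref{eq:HU}, we obtain for every fixed $k\le\ell$
\[
\E U(y^k)+\tfrac12\E(\|v^k\|^2+\|z^k\|^2)+\frac{\beta}{4K}\sum_{t<k}\E\|\tilde g^t\|^2\le U(y^0)+\frac{\Sigma}{49}+18\ell\nu^2 .
\]
Average over $k$ with the law of $u$. The left side then contains $\Sigma/4$, which absorbs $\Sigma/49$. Thus
\begin{equation}\label{eq:master}
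\Sigma+\E\|v^\ell\|^2+\frac1K\sum_{t<\ell}\E\|\tilde g^t\|^2\le C\delta .
\end{equation}
This proves the first claim. The second follows from \eqref{eq:master} and
\[
\E\|x^{t+1}-x^t\|^2\le4\E\|y^{t+1}-y^t\|^2\le\frac{8\beta^2}{\ell}\E\|v^t\|^2+\frac{8\beta^2}{K}\E\|\tilde g^t\|^2 .
\]
For the third, use $v^\ell=-\beta\sum_t\chi^t\tilde g^t$ to write
\[
\frac1\ell\sum_{t<\ell}g^t=-\frac{v^\ell}{\beta K}-\frac1K\sum_{t<\ell}\Big(\chi^t-\frac1K\Big)\tilde g^t-\frac1\ell\sum_{t<\ell}e^t .
\]
The middle sum is a martingale whose second moment is at most $K^{-1}\sum_t\E\|\tilde g^t\|^2$. Now apply \eqref{eq:master} and \eqref{eq:err}. \qed

\subsection*{Proof of Lemma \ref{lem:output}}

Let $\hat x_i=x_i^{\tau_i}$, and let $\E_\tau$ denote expectation over the reporting times only. These times are uniform and independent of everything else. So \eqref{eq:err} and Lemma~\ref{lem:epoch} give
\[
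\E\|x^{\out}-\hat x\|^2=\frac1\ell\sum_{t<\ell}\E\|\tilde x(y^t)-x^t\|^2\le C(\delta/\ell+\nu^2).
\]
By the definition of $\Gamma$ and commutativity,
\[
\nabla f_\mu(x^{\out})+A^\top\lambda^{\out}=\nabla f_\mu(x^{\out})-\widehat G(x^{\out})+P^\top B^\top\widehat G(x^{\out})+B^\top W\bar y .
\]
In view of \eqref{eq:noise}, A3 and $\|A\|^2\le4d$, it remains to bound
\[
\E\|A\hat x\|^2\quad\text{and}\quad\E\|P^\top X+B^\top W\bar y\|^2,\qquad\text{where } X:=B^\top\nabla f_\mu(\hat x).
\]

Suppose that $|\tau_i-\tau_j|\le k$ always, where $k\ge1$. By the Cauchy--Schwarz inequality, $\|x_i^{\tau_i}-x_i^{\tau_j}\|^2$ is at most $k$ times the sum of $\|x_i^{t+1}-x_i^t\|^2$ over $0\le t<\ell$ with $|t-\tau_i|\le k$. Each $t$ occurs with probability at most $3k/\ell$, so
\begin{equation}\label{eq:shift}
\E_\tau\|x_i^{\tau_i}-x_i^{\tau_j}\|^2\le\frac{3k^2}{\ell}\sum_{t<\ell}\|x_i^{t+1}-x_i^t\|^2 .
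\end{equation}

\emph{Constraint violation.} For an edge $(i,j)$, write $\hat x_i-\hat x_j=(x_i^{\tau_i}-x_i^{\tau_j})+(x_i^{\tau_j}-x_j^{\tau_j})$. Then \eqref{eq:shift} with $k=C$ gives
\[
\E_\tau\|A\hat x\|^2\le\frac C\ell\sum_{t<\ell}\big(\|x^{t+1}-x^t\|^2+\|Ax^t\|^2\big).
\]
By \eqref{eq:box}, $\|Ax^t\|^2\le2\|APy^t\|^2+8d\|z^t\|^2/\ell$. Lemma~\ref{lem:epoch} now gives the required bound.

\emph{Gradient residual.} Since $f_\mu$ is separable, $\E_\tau\nabla f_\mu(\hat x)=\frac1\ell\sum_t\nabla f_\mu(x^t)$. By \eqref{eq:gradH},
\[
\E_\tau[P^\top X+B^\top W\bar y]=B^\top\frac1\ell\sum_{t<\ell}g^t,
\]
and Lemma~\ref{lem:epoch} bounds the second moment of this mean. For the fluctuation, \eqref{eq:foc} gives
\[
X_j-q_j=2z_j^{\tau_j}+K^{-d}\sum_{i\in j-\{0,\dots,K-1\}^d}\big(\nabla f_{i,\mu}(x_i^{\tau_i})-\nabla f_{i,\mu}(x_i^{\tau_j})\big).
\]
Here $|\tau_i-\tau_j|\le CK$. Jensen's inequality, \eqref{eq:shift} and Lemma~\ref{lem:epoch} imply
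\[
\E\|X-\E_\tau X\|^2\le\E\|X-q\|^2\le\frac8\ell\sum_{t<\ell}\E\|z^t\|^2+C\sum_{t<\ell}\E\|x^{t+1}-x^t\|^2\le C\delta .
\]
Given the trajectory, each $X_j$ is independent of $X_{j'}$ for all but $C\ell^d$ indices $j'$. So the variance of a sum of distinct blocks $X_j$ is at most $C\ell^d$ times the sum of their variances. Each block of $P^\top X$ averages $D^d$ distinct blocks of $X$, and each $X_j$ occurs in $D^d$ such averages. Hence
\[
\E\|P^\top(X-\E_\tau X)\|^2\le C(\ell/D)^d\delta\le C\delta/\ell,
\]
where we used $\ell^{d+1}=K^{2d+2}\le CD^d$. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

By scaling, take $L_1=1$. Smoothness and A2 give $\Phi_\mu(0,0)=\|\nabla f_\mu(0)\|^2\le2\Delta$, which settles the case $T<C_0$.

Otherwise the epochs use at most $CRKD$ rounds. The output stage uses at most $C\ell D\le CD^2\le CT^{2/(2+\theta)}$ rounds. We choose $c_0$ small and then $C_0$ large, so that the total is at most $T$ and $R\ge1$. Then $R\ell\asymp T/D^\theta$.

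The number of coins equal to one is binomial with mean $RK$. It exceeds $2RK$ with probability at most $e^{-RK/3}\le C/(R\ell)$. Returning $(0,0)$ on this event adds at most $C\Delta/(R\ell)$ to the expected gap, so it suffices to analyze the algorithm without this rule.

Since $U\ge0$ and $U(0)\le\Delta$, the average of $\E\delta$ over the epochs is at most $\Delta/R+18\ell\nu^2$. If $D=n$, the last term in Lemma~\ref{lem:output} vanishes. If $D<n$, then $R\ell\asymp D^2$. Also $\delta\ge0$ by \eqref{eq:master}, so $\E U(y^u)\le\Delta+18R\ell\nu^2$ in every epoch. Using $\|APy\|^2\le8dU(y)/D^2$ and the law of $u$, we obtain
\[
\frac1\ell\sum_{t<\ell}\E\|APy^t\|^2\le\frac{16d}{D^2}\E U(y^u)\le C\Big(\frac{\Delta}{R\ell}+\nu^2\Big).
\]
In both cases $\E\Phi_\mu\le C\Delta D^\theta/T+C\nu^2$. The theorem follows from the choice of $D$. \qed

\subsection*{Proof of Lemma \ref{lem:gate}}

Put $b=h(-w)\ge0$ and
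\[
\psi_0(w,u)=w+h(u+2)-h(u-b)+h(u-2b+1),\qquad \zeta_0(u)=1-h'(u+2).
\]
Both $h$ and $h'$ are $1$-Lipschitz, so $\psi_0$ is $C$-smooth. Since $h$ is nonnegative and nondecreasing, $\psi_0\ge w$. With $h_0=h'(u+2)$, $h_1=h'(u-b)$ and $h_2=h'(u-2b+1)$, we have
\[
\partial_1\psi_0=1+h'(-w)(2h_2-h_1),\qquad \partial_2\psi_0=h_0-h_1+h_2 .
\]
The inequalities for the derivatives follow from three cases.
\begin{itemize}
\item If $u\le-1$, then $h_1=h_2=0$. So $\partial_1\psi_0=1$ and $\partial_2\psi_0=1-\zeta_0$.
\item If $u>-1$ and $b\le1$, then $\zeta_0=0$ and $h_2\ge h_1$. So $\partial_1\psi_0\in[1,3]$ and $\partial_2\psi_0\in[1,2]$.
\item If $u>-1$ and $b>1$, then $\zeta_0=0$ and $h'(-w)=1$. So $\partial_1\psi_0=(1-h_1)+2h_2$ and $\partial_2\psi_0=(1-h_1)+h_2$.
\end{itemize}
If $|w+15/2|\le1$ and $|u-10|\le1$, then $b=-w-1/2\in[6,8]$, $u-b\ge1$ and $u-2b+1\le0$. Hence $\psi_0=w+b+2=3/2$ there. Take $\psi(w,u)=\psi_0(w-15/2,u+10)-3/2$ and $\zeta(u)=\zeta_0(u+10)$. \qed

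\subsection*{Proof of Lemma \ref{lem:regular}}

Clearly $F_i\ge0$ and $F_i(0)=Sh(15)\le15S$. Since $\|e_i^s\|^2=m$, each gate term in \eqref{eq:G} is $C\sqrt m$-Lipschitz and $C$-smooth. The $S/m$ gates involve disjoint variables, so $G_i^s$ is $C\sqrt S$-Lipschitz and $C$-smooth. It follows that $h'(G_i^s/S+15)\nabla G_i^s$ has norm at most $C\sqrt S$ and is $C$-Lipschitz. The gradient of the sum of the springs has the same two properties, because $\alpha_{ik}\le C$.

For the last claim, let $\mathcal D(\varphi)=\sup_x|\langle\nabla\varphi(x),x\rangle-\varphi(x)|$. This is a seminorm that vanishes on linear functions and does not increase under a linear change of variables. Since $0\le th'(t)-h(t)\le1/2$, we have $\mathcal D(h\circ\varphi)\le\mathcal D(\varphi)+1/2$. For the function $\psi$ constructed above, this gives in turn $\mathcal D(\psi)\le C$, $\mathcal D(G_i^s)\le CS$ and $\mathcal D(F_i)\le CS$. Now use $F_i\ge0$. \qed

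\subsection*{Proof of Lemma \ref{lem:core}}

Let $r=\sum_i\pi_i\nabla F_i(x_i)$, and suppose that $\|r\|^2+\|Ax\|^2/N\le\epsilon^2/m$. Below, $o(1)$ denotes a quantity bounded in absolute value by a function of $\epsilon$ and $d$ alone that tends to zero with $\epsilon$. For a function $\varphi$ on the agents, let $[\varphi]_j$ be its average over cell $j$, and let $\pi(\varphi)=\sum_i\pi_i\varphi_i=Y^{-1}\sum_j[\varphi]_j$. We use the Poincar\'e inequality: on a box or torus with sides at most $k$, the sum of squared deviations from the mean is at most $Ck^2$ times the sum of squared differences along edges.

\emph{Step 1: the components of $r$.}
Put $\omega_i^s=h'(G_i^s(x_i)/S+15)\in[0,1]$. For a gate $k$, let $\varphi_i^{s,k}=\omega_i^s\,\partial_1\psi$ and $\sigma_i^{s,k}=\partial_2\psi$, where the derivatives are taken at the arguments of that gate in $G_i^s(x_i)$. Let $\varphi^{s,0}=\omega^s$. Define the tensions by $t_{S+1}=0$ and
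\[
t_k=\begin{cases}\frac13\sum_s\pi(\varphi^{s,k})\in[0,3],&k=0\text{ or }k\text{ a gate},\\[2pt]
\sum_i\pi_i\alpha_{ik}h'(w_k(x_i)-1),&k\text{ a spring}.\end{cases}
\]
The $a_k$-component of $r$ is $t_{k+1}-t_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tension}
|t_k-t_{k'}|\le\epsilon\qquad\text{whenever }|k-k'|\le m .
\end{equation}
For $k=0$ or $k$ a gate, the $p_k$-component of $r$ at an edge $\{j,j'\}\in\mathcal M_s$ is $\pm\frac{\sqrt m}{3Y}([\varphi^{s,k}]_j-[\varphi^{s,k}]_{j'})$. Since $Y\le Cm^2$,
\begin{equation}\label{eq:tags}
\frac1Y\sum_s\sum_{\{j,j'\}\in\mathcal M_s}\big([\varphi^{s,k}]_j-[\varphi^{s,k}]_{j'}\big)^2\le\frac{9Y}{m}\|r\|^2=o(1).
\end{equation}
For a gate $k$, the $u_k$-component of $r$ gives
\begin{equation}\label{eq:private}
\sum_s\pi(\omega^s\sigma^{s,k})\le3\sqrt m\,\|r\|\le3\epsilon .
\end{equation}

\emph{Step 2: the springs are not overstretched.}
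Let $\bar x=N^{-1}\sum_ix_i$, and mark its coordinates with bars. The Poincar\'e inequality and \eqref{eq:S} give
\begin{equation}\label{eq:spread}
\sum_i\pi_i\|x_i-\bar x\|^2\le Cn^2\epsilon^2/m\le C\epsilon^2S .
\end{equation}
By \eqref{eq:tension}, every spring has $t_k\le4$. Since $h'(w-1)=1$ for $w\ge2$, the agents with $w_k(x_i)<2$ carry at least half of the $\pi$-mass of the slab that holds spring $k$. Hence
\[
(\bar w_k-2)_+^2\le C\sum_i\pi_i(w_k(x_i)-\bar w_k)^2 .
\]
By \eqref{eq:spread}, the right sides add up to at most $C\epsilon^2S$. For small $\epsilon$, the Cauchy--Schwarz inequality then gives $\sum_{\text{springs}}\bar w_k\le2S+C\epsilon S\le3S$.

\emph{Step 3: the weights $\omega^s$ are close to one.}
We have $\sum_{k=1}^S\bar w_k=\bar a_0-\bar a_S$ and $|\bar a_S|\le1$. Put $\bar p=\bar p_0+\sum_{\text{gates}}\bar p_k$. From $\psi\ge w-9$ and Step 2,
\[
G_i^s(\bar x)\ge-\bar a_S-\sum_{\text{springs}}\bar w_k-9S+\langle e_i^s,\bar p\rangle\ge-13S+\langle e_i^s,\bar p\rangle .
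\]
Fix $s$. Matched cells have opposite tags, so from each edge of $\mathcal M_s$ we can select a cell on which $G_i^s(\bar x)\ge-13S$. An agent in a selected cell can have $\omega_i^s<1$ only if $G_i^s(x_i)<-14S$. By Lemma~\ref{lem:regular}, this requires $\|x_i-\bar x\|\ge c\sqrt S$. Such agents have total mass $o(1)$ by \eqref{eq:spread}. Therefore $Y^{-1}\sum_{j\text{ selected}}[1-\omega^s]_j=o(1)$. By \eqref{eq:tags} with $k=0$, the same holds for the partners of the selected cells. Thus
\begin{equation}\label{eq:weights}
\pi(1-\omega^s)=o(1)\quad(s=1,2,3),\qquad t_0=1-o(1).
\end{equation}

\emph{Step 4: each gate has tension near $0$ or $1$.}
Fix a gate $k$, and put $\zeta_i=\zeta(u_k(x_i)/m^{3/2})$. Since $0\le\sigma^{s,k}\le2$, \eqref{eq:private} and \eqref{eq:weights} give $\pi(\sigma^{s,k})=o(1)$. By Lemma~\ref{lem:gate}, $|\varphi^{s,k}-\zeta|$ is at most $3$ and at most $3(1-\omega^s)+3\sigma^{s,k}$. Also $\zeta(1-\zeta)\le\sigma^{s,k}$. Hence
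\begin{equation}\label{eq:bool}
\pi\big((\varphi^{s,k}-\zeta)^2\big)=o(1),\qquad \pi\big(\zeta(1-\zeta)\big)=o(1).
\end{equation}
By Jensen's inequality, the left side of \eqref{eq:tags} remains $o(1)$ when each $\varphi^{s,k}$ is replaced by $\zeta$. Then \eqref{eq:expander} shows that the variance of the cell averages $[\zeta]_j$ is $o(1)$. The cells have sides at most $2m^2$, so the mean variance of $\zeta$ within a cell is at most
\[
\frac{Cm^4}{N}\sum_{\text{edges }(i,i')}(\zeta_i-\zeta_{i'})^2\le\frac{Cm}{N}\|Ax\|^2=o(1).
\]
Thus $\operatorname{Var}_\pi(\zeta)=o(1)$, and
\[
\pi(\zeta)\big(1-\pi(\zeta)\big)=\pi\big(\zeta(1-\zeta)\big)+\operatorname{Var}_\pi(\zeta)=o(1).
\]
By \eqref{eq:bool}, $t_k=\pi(\zeta)+o(1)$. So $t_k$ is within $o(1)$ of $\{0,1\}$, uniformly over the gates.

\emph{Step 5: contradiction.}
Take $\epsilon<1/4$ so small that $t_0\ge3/4$ and every gate has tension within $1/4$ of $\{0,1\}$. By \eqref{eq:tension} and induction, $t_m,t_{2m},\dots,t_S\ge3/4$. But \eqref{eq:tension} and $t_{S+1}=0$ give $t_S\le\epsilon$. \qed

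\subsection*{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: embedding.}
Let $O$ be a uniformly random $M\times M_0$ matrix with orthonormal columns. Fix a smooth $\eta:\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. For $\varrho\ge\sqrt S$, Lemma~\ref{lem:regular} gives $0\le F_i\le C\varrho\sqrt S$ on the ball of radius $5\varrho$. Hence $\eta(\|x\|/\varrho)F_i(O^\top x)$ is $C$-smooth and $C_1\sqrt S$-Lipschitz, with constants independent of $\varrho$. Put $\Lambda=C_1\sqrt S+2$ and $\varrho=C_2\Lambda SNm$ with $C_2$ large, and define
\[
\Psi(x)=\Lambda\varrho\,h(\|x\|/\varrho-1),\qquad \widetilde F_i(x)=\eta(\|x\|/\varrho)F_i(O^\top x)+\Psi(x).
\]
The function $\Psi$ is $(\Lambda/\varrho)$-smooth. Each $\widetilde F_i$ is nonnegative, $C$-smooth and $C\sqrt S$-Lipschitz. The quantities $N,S,m,M_0,\varrho$ are all bounded by a fixed power of $T$.

Call $x=(x_1,\dots,x_N)$ \emph{unfinished} if $|a_S(O^\top x_i)|\le1$ for every $i$ with $\|x_i\|\le6\varrho$. We claim that every unfinished $x$ satisfies
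\begin{equation}\label{eq:alt}
\frac1N\|Ax\|^2>\frac{\epsilon^2}{2m}\qquad\text{or}\qquad\Big\|\sum_i\pi_i\nabla\widetilde F_i(x_i)\Big\|\ge\frac{\epsilon}{2\sqrt m}.
\end{equation}
Suppose that the first inequality fails. Then $\|Ax\|^2\le N$, and summing along paths gives $\|x_i-\bar x\|\le N$ for all $i$, where $\bar x$ is the mean. So $\sum_i\pi_i\nabla\Psi(x_i)$ is within $\Lambda N/\varrho\le1/(C_2m)$ of $\nabla\Psi(\bar x)$.

If $\|\bar x\|\ge2\varrho$, then $\|\nabla\Psi(\bar x)\|=\Lambda$, and the norm in \eqref{eq:alt} is at least $\Lambda-C_1\sqrt S-1=1$. Otherwise every $\|x_i\|\le3\varrho$, so the cutoff is inactive. Lemma~\ref{lem:core} then shows that $r=\sum_i\pi_i\nabla F_i(O^\top x_i)$ satisfies $\|r\|^2>\epsilon^2/(2m)$. We have $\nabla\Psi(\bar x)=b\bar x$ with $0\le b\le\Lambda/\varrho$, and Lemma~\ref{lem:regular} gives $\langle Or,\bar x\rangle\ge-CS-CN\sqrt S$. Therefore
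\[
\|Or+\nabla\Psi(\bar x)\|^2\ge\|r\|^2-\frac{C\Lambda SN}{\varrho}\ge\frac{\epsilon^2}{2m}-\frac{C}{C_2m}.
\]
For large $C_2$ this proves \eqref{eq:alt}.

\emph{Step 2: the output is unfinished with probability at least $1/2$.}
Consider any $T$-round algorithm run on $(\widetilde F_i)$, and regard its outputs as queries in round $T+1$. Assign \emph{level} $k$ to the variables $a_k,u_k,p_k$ and to the corresponding columns of $O$. Agent $i$ \emph{holds} element $k$ if $k$ is a gate or $\alpha_{ik}>0$. No agent holds $S+1$.

Let $k(i,0)=0$. For $t\ge1$, let $k(i,t)$ be the least $k$ such that $i$ does not hold $k+1$ and $k\ge k(j,t-1)$ for $j=i$ and for all neighbors $j$ of $i$. By induction on $t$, there is a walk of at most $t-1$ moves that ends at $i$ and visits holders of $1,\dots,k(i,t)$ in order. The chain contains $(S/m)(m-2)\ge S/2$ pairs of consecutive springs, and each pair costs at least $n/4$ moves. Since $Sn/8>T$, we have $k(i,t)<S$ for all $t\le T+1$.

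Consider a modified run in which the queries of agent $i$ in round $t$ are answered with the columns of $O$ above level $k(i,t)$ replaced by zero. By induction, its queries and messages in that round are determined by the algorithm's random bits and the columns of level at most $k(i,t)$. Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $M/2$. Its inner product with a query of norm at most $6\varrho$ exceeds $1/4$ in absolute value with probability at most $2\exp(-cM/\varrho^2)$. There are at most $2JN(T+1)M_0$ pairs of a query and a column. By the assumption on $M$, with probability at least $1/2$ none of these events occurs.

In that case, consider a query of norm at most $6\varrho$, and put $k=k(i,t)$. Each element numbered $k+2$ or higher involves only coordinates of size at most $1/4$. It therefore vanishes near the query, in both the true and the modified function. Agent $i$ does not hold element $k+1$, and all other terms involve $O$ only through levels at most $k$. So the two functions agree near the query. Near a query of norm greater than $6\varrho$, both equal $\Psi$. The true and modified runs thus coincide, whether the oracle returns values or gradients. Since $k(i,T+1)<S$, the output is unfinished.

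\emph{Step 3: scaling and smoothing.}
Put $\gamma=\sqrt{\Delta/(L_1NS)}$ and
\[
f_i(x_i)=\frac{L_1\gamma^2N\pi_i}{C_3}\,\widetilde F_i(x_i/\gamma).
\]
For large $C_3$, each $f_i$ is nonnegative, $L_1$-smooth and $L_1\gamma\sqrt S$-Lipschitz. This gives A3, and A1 with $L_0^2=NL_1^2\gamma^2S=L_1\Delta$. Assumption A2 holds because
\[
f_\mu(0)\le f(0)+\tfrac12NL_1\mu^2M\le\frac{15\Delta}{C_3}+\frac{N\Delta}{2M}\le\Delta .
\]
Smoothing $f_i$ with parameter $\mu$ corresponds to smoothing $\widetilde F_i$ with parameter $\mu/\gamma$. This changes $\nabla\widetilde F_i$ by at most $C\mu\sqrt M/\gamma\le C\sqrt{NS/M}\le\epsilon/(4\sqrt m)$.

The blocks of $A^\top\lambda$ sum to zero, so for every $\lambda$,
\[
\Phi_\mu(x,\lambda)\ge\frac1N\Big\|\sum_i\nabla f_{i,\mu}(x_i)\Big\|^2+L_1^2\|Ax\|^2 .
\]
If $x/\gamma$ is unfinished, then \eqref{eq:alt} and \eqref{eq:S} show that the right side is at least
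\[
\frac{cL_1^2\gamma^2N}{m}=\frac{cL_1\Delta}{Sm}\ge cL_1\Delta\frac{n^\theta}{T}.
\]
An algorithm for $(f_i)$ is, after rescaling, an algorithm for $(\widetilde F_i)$. By Step 2, the last bound therefore holds with probability at least $1/2$ over $O$ and the algorithm's random bits. Averaging yields a fixed $O$ for which the claimed bound on $\E\Phi_\mu$ holds. \qed

\begin{thebibliography}{99}

\bibitem{HHZ} M. Hong, D. Hajinezhad, and M.-M. Zhao, ``Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks,'' in \emph{ICML}, 2017.

\bibitem{ZONE} D. Hajinezhad, M. Hong, and A. Garcia, ``ZONE: Zeroth-order nonconvex multiagent optimization over networks,'' \emph{IEEE Trans. Automatic Control}, 2019.

\bibitem{HZ} D. Hajinezhad and M. M. Zavlanos, ``Gradient-free multi-agent nonconvex nonsmooth optimization,'' arXiv:1904.04650, 2019.

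\bibitem{SH} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' arXiv:1804.02729, 2018.

\bibitem{LLX} W. Liu, Q. Lin, and Y. Xu, ``Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems,'' arXiv:2502.17770, 2025.

\bibitem{LD} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.

\bibitem{Yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, ``Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization,'' arXiv:2210.07863, 2022.

\bibitem{Even} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massouli\'e, and A. Taylor, ``A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip,'' in \emph{NeurIPS}, 2021.

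\bibitem{Hermant} J. Hermant et al., ``Continuized Nesterov acceleration for non-convex optimization,'' preprint, 2025.

\bibitem{LiLin} H. Li and Z. Lin, ``Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity,'' in \emph{ICML}, 2022.

\bibitem{CMO} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{ICML}, 2023.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, 1986.

\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, 2020.

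\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.

\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.

\bibitem{Korn} G. Kornowski, ``The complexity of finding stationary points in nonsmooth nonconvex optimization,'' arXiv:2609.17780, 2026.

\bibitem{NS} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, 2017.

\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families IV: Bipartite Ramanujan graphs of all sizes,'' \emph{SIAM J. Computing}, 2018.

\end{thebibliography}
\end{document}
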